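\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\tE}{\widetilde{\mathbb E}}
\newcommand{\tP}{\widetilde{\mathbb P}}
\newcommand{\R}{\mathbb R}
\newcommand{\tree}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\inn}{\mathrm{int}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\itb}{\mathtt{itb}}
\newcommand{\oob}{\mathtt{oob}}
\newcommand{\dd}{\,\mathrm d}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{The overfitting transition of pruning and\\ subtree aggregation on balanced trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how tree pruning starts to overfit, in Gaussian regression with trees built independently of the responses. There is a constant $\lambda_c\in(3.6,5.5)$ such that cost-complexity pruning satisfies an oracle inequality on every such tree when the penalty per leaf exceeds $\lambda_c$ times the noise variance, and is inconsistent on fully grown balanced trees when it is smaller. At distance $\eps$ below the threshold, the asymptotic risk on these trees is $\exp(-\Theta(\eps^{-3/4}))$. Out-of-bag aggregation of subtrees as in WildWood has a similar transition, on balanced trees with a homogeneous branching prior and fewer than twelve out-of-bag samples per in-the-bag sample. Its critical temperature $\eta_c\geq1$ does not depend on the number of trees, and the exponent is $3/4$ if $\eta_c>1$ and $1/2$ if $\eta_c=1$. Both results follow from a theorem on tree recursions with an independent gain at each node, which also gives the near-critical flux of Poisson parking on the binary tree.
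\end{abstract}

\section{Introduction}

This paper is about the strategy of growing a decision tree to full depth and regularizing it afterwards. CART~\cite{cart} does so by selecting the subtree that minimizes a penalized error. WildWood~\cite{ww} averages all subtrees, with exponential weights computed on out-of-bag samples, and relies on this step to prevent overfitting. The oracle inequality of~\cite{ww} bounds the error on the samples that define the weights, so it does not say when this step succeeds. Since the number of subtrees is exponential in the sample size, one should expect a threshold. We prove that there is one for balanced trees in Gaussian noise, and we describe what happens when it is crossed.

Firstly, we identify the minimal penalty $\lambda_c$ for the pruning of trees that do not depend on the responses (Theorem~\ref{thm:pruning}). Above $\lambda_c$, an oracle inequality holds for every tree shape. Below it, a balanced tree keeps a positive fraction of its leaves and the risk does not vanish. At penalty $\lambda_c-\eps$, this fraction and the risk are both
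\[
\exp\big(-\Theta(\eps^{-3/4})\big).
\]
In particular, the asymptotic fraction of selected leaves has no jump at the minimal penalty. It leaves zero more slowly than any power of $\eps$.

Secondly, we obtain the corresponding result for forests of balanced trees with out-of-bag aggregation (Theorem~\ref{thm:ww}). Averaging more trees changes neither the critical temperature nor the exponent. When the out-of-bag sample is small enough, the value $\eta=1$ recommended in~\cite{ww} for the log-loss is exactly critical.

Finally, both results come from an analysis of the context tree weighting recursion, and of its zero-temperature version, fed with independent gains (Theorem~\ref{thm:main}). This is the main mathematical contribution. These recursions resemble the Derrida--Retaux model, whose generic exponent is $1/2$. We show that randomness at every node leads to the exponent $3/4$, for a large class of gain distributions. The only exception in this class is when a first moment computation already gives the threshold, and the exponent is then $1/2$.

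\paragraph{Related works.}
Oracle inequalities for pruning with a large enough penalty are classical~\cite{donoho,gey}. They rest on counting subtrees. Minimal penalties and their calibration through a dimension jump are due to Birg\'e and Massart~\cite{bm}, see the survey~\cite{arlot}. To our knowledge, the minimal penalty had not been characterized for the collection of subtrees. The growth of trees pruned on a validation sample is studied in~\cite{elomaa}. Exponential weights are suboptimal for large $\eta$~\cite{lecue} and optimal in expectation for small constant $\eta$~\cite{hrw}, and worst-case overfitting of PAC-Bayesian classifiers is studied in~\cite{zhu}. These results concern arbitrary dictionaries.

The recursions below belong to the family of hierarchical pinning models~\cite{dhv,lacoin} and of max-type distributional equations~\cite{ab}. In the model of Derrida and Retaux~\cite{dr}, only the leaves are random. They conjectured a singularity $\exp(-K\eps^{-1/2})$, and the exponent $1/2+o(1)$ was proved in~\cite{cddhls} for integer-valued systems under a moment condition. The closest work to ours is that of Aldous, Contat, Curien and H\'enard~\cite{acch} on parking, which is our zero-temperature recursion with integer gains at least $-1$. They locate the threshold and describe the critical regime by exact enumeration. Singularities of order $3/2$ are known in this combinatorial setting~\cite{chen,cc}, and the scaling of fully parked trees in~\cite{cc} is consistent with our exponent. Our Lemma~\ref{lem:fixed} adapts the quadratic method of Tutte and Brown~\cite{brown} to real-valued gains. We also use the standard fractional moment and many-to-one techniques. We are not aware of an earlier determination of the near-critical free energy with exponent $3/4$, even for parking.

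\paragraph{Limitations.}
The trees do not depend on the responses, so greedy splits are not covered. The noise is Gaussian with known variance. For aggregation, we replace the bootstrap by a split with the same proportions in every leaf, and the complete result is for a prior that differs from WildWood's at the last level of the tree. We obtain a partial result for the original prior. We do not find the constants hidden in $\Theta$, nor a closed form for $\lambda_c$.

\section{Pruning, aggregation and their recursions}
\label{sec:setting}

We observe $y_i=f(x_i)+e_i$ for $i=1,\dots,n$, where the $x_i$ are fixed and the $e_i$ are i.i.d.\ $\mathcal N(0,1)$. Functions are identified with vectors of $\R^n$, and $\|f\|_n^2=\frac1n\sum_if(x_i)^2$. The risk of $\hat f$ is $\E\|\hat f-f\|_n^2$.

Let $\tree$ be a binary tree of non-empty cells, chosen independently of the noise. We write $T\subset\tree$ for a subtree with the same root in which each node has zero or two children, $\inn(T)$ for its interior nodes and $|T|$ for its number of leaves. The projection on the functions that are constant on the leaves of $T$ is $\Pi_T$.

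A quantity is $\exp(-\Theta(\eps^{-\alpha}))$ if it lies between $\exp(-C\eps^{-\alpha})$ and $\exp(-c\eps^{-\alpha})$ for some $c,C>0$ and all small $\eps>0$.

\subsection{The two procedures}

\paragraph{Pruning.}
Given $\lambda\geq0$, let $\hat T$ minimize $n\|y-\Pi_Ty\|_n^2+\lambda|T|$ over $T\subset\tree$. The prediction is $\Pi_{\hat T}y$.

\paragraph{Aggregation.}
The samples are divided, independently of the noise, into in-the-bag ($\itb$) and out-of-bag ($\oob$) samples. Let $\hat y_T$ predict the $\itb$ mean in each leaf of $T$, and let $L_T=\frac12\sum_{i\in I_\oob}(y_i-\hat y_T(x_i))^2$, which is the Gaussian log-loss up to a constant. Given a temperature parameter $\eta>0$, the tree predicts
\[
\hat f=\frac{\sum_{T\subset\tree}\pi(T)e^{-\eta L_T}\hat y_T}{\sum_{T\subset\tree}\pi(T)e^{-\eta L_T}}.
\]
The \emph{homogeneous prior} is $\pi(T)=4^{-|\inn(T)|}$. Up to normalization, it is the branching process with branching probability $1/2$, conditioned to fit in $\tree$. The \emph{original prior} of~\cite{ww} truncates this process instead, which gives an extra factor $2$ for each leaf of $T$ that is a leaf of $\tree$. A forest is the average of any number of such predictors, each with its own tree and its own division of the samples. This number may depend on $n$.

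\paragraph{The balanced setting.}
Here $\tree$ is complete with depth $D\to\infty$, and each leaf holds a fixed number $k$ of samples, so that $n=k2^D$. For aggregation, each leaf holds $k_1\geq1$ $\itb$ and $k_2\geq1$ $\oob$ samples, and we put $r=k_2/k_1$. We assume that $\|f\|_n=O(1)$ and that $\|f-f_0\|_n\to0$ for some $f_0$ that is constant on the cells of depth $D_0$, where $D-D_0\to\infty$. In a forest, this is assumed uniformly over the trees. An example is a continuous $f$ on $[0,1]$ with equispaced $x_i$ and dyadic cells.

\subsection{The recursion and its free energy}

Attach independent copies $g_v$ of an integrable random variable $g$, the \emph{gain}, to the interior nodes of a complete tree of depth $D$. Put $X_v=0$ at the leaves, and otherwise
\begin{equation}\label{eq:rec}
X_v=\varphi(g_v+X_{v0}+X_{v1}),\qquad \varphi(x)=x_+\ \text{(hard)}\quad\text{or}\quad\varphi(x)=\log(1+e^x)\ \text{(soft)}.
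\end{equation}
Let $X_D$ be the value at the root. In the hard case, $X_D=\max_T\sum_{v\in\inn(T)}g_v$, and \eqref{eq:rec} is the pruning algorithm. In the soft case, $X_D=\log\sum_T\exp(\sum_{v\in\inn(T)}g_v)$, and \eqref{eq:rec} is context tree weighting~\cite{ctw,ww}. The \emph{free energy} is
\[
F(g)=\lim_{D\to\infty}2^{-D}\,\E X_D .
\]
We use two assumptions on the gain.
\begin{itemize}
\item[(A1)] For some $\theta_{\max}\in(0,\infty]$, the function $m(\theta)=\E e^{\theta g}$ is finite on $(0,\theta_{\max})$ and tends to $+\infty$ as $\theta\uparrow\theta_{\max}$.
\item[(A2)] For some $a_0>0$, we have $\P(z+g<-a_0)\leq\frac12\P(z+g<0)$ for all $z\geq0$.
\end{itemize}
The second one holds in particular if $g$ is bounded from below.

\begin{theorem}\label{thm:main}
Let $g$ be integrable and satisfy \textup{(A1)}, \textup{(A2)} and $F(g)=0$. Let $(\zeta_t)_{t\geq0}$ be either $\zeta_t=t$ or a unit rate Poisson process independent of $g$. Then $t_c=\max\{t\geq0:F(g+\zeta_t)=0\}$ exists, and
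\[
F(g+\zeta_{t_c+\eps})=\exp\big(-\Theta(\eps^{-\alpha})\big).
\]
In the hard case, $\alpha=3/4$. In the soft case, $4\E e^{g+\zeta_{t_c}}\in[1,\infty]$. If this quantity is larger than $1$ then $\alpha=3/4$, and if it equals $1$ then $\alpha=1/2$.
\end{theorem}

The proof is given in Section~\ref{sec:proof-main}. Here is its outline when $\alpha=3/4$. At the threshold, a perturbation travels up the tree like a random walk killed below zero. The fixed point equation forces this walk to be centered and attracted to a $3/2$-stable law, whatever the law of $g$. It thus survives $j$ steps with probability about $j^{-2/3}$, and a source of size $\eps$ builds a mass $\eps j^{1/3}$ in $j$ generations. The nonlinear term takes over when this mass reaches $1/j$, that is for $j\approx\eps^{-3/4}$, and the free energy is about $2^{-j}$.

\section{Theoretical guarantees}
\label{sec:results}

This section gives the consequences of Theorem~\ref{thm:main}. Let $\chi^2$ be the square of a standard Gaussian variable, and let $\lambda_c$ be the smallest $\lambda$ such that $F(\chi^2-\lambda)=0$ for the hard recursion.

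\begin{theorem}[Minimal penalty]\label{thm:pruning}
We have $3.6<\lambda_c<5.5$.
\begin{enumerate}
\item[\textup{(i)}] If $\lambda>\lambda_c$, there is $C(\lambda)<\infty$ such that, for every $n$, every $f$ and every tree $\tree$ chosen independently of the noise,
\[
\E\|\Pi_{\hat T}y-f\|_n^2\leq C(\lambda)\min_{T\subset\tree}\Big\{\|\Pi_Tf-f\|_n^2+\frac{|T|}n\Big\}.
\]
\item[\textup{(ii)}] In the balanced setting, the risk tends to $0$ if $\lambda\geq\lambda_c$ and has a positive lower limit if $\lambda<\lambda_c$. For $\lambda=\lambda_c-\eps$, the lower and upper limits of the risk and of $\E|\hat T|/n$ are $\exp(-\Theta(\eps^{-3/4}))$.
\end{enumerate}
\end{theorem}

In particular, Mallows' penalty $\lambda=2$ is too small for fully grown balanced trees.

\begin{theorem}[Critical temperature]\label{thm:ww}
Consider a forest in the balanced setting with $r<12$ and the homogeneous prior. There is $\eta_c\in[1,\infty)$, which depends only on $r$, such that the following holds.
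\begin{enumerate}
\item[\textup{(i)}] The risk tends to $0$ if $\eta\leq\eta_c$ and has a positive lower limit if $\eta>\eta_c$.
\item[\textup{(ii)}] For $\eta=\eta_c+\eps$, the lower and upper limits of the risk are $\exp(-\Theta(\eps^{-\alpha}))$, where $\alpha=3/4$ if $\eta_c>1$ and $\alpha=1/2$ if $\eta_c=1$.
\item[\textup{(iii)}] We have $\eta_c=1$ if $r\leq7/32$ and $\eta_c>1$ if $r>2\log2$.
\item[\textup{(iv)}] With the original prior, the risk tends to $0$ if $\eta\leq1$ and has a positive lower limit if $\eta>\eta_c$. If $\eta_c=1$, then \textup{(ii)} holds for this prior too.
\end{enumerate}
\end{theorem}

Both exponents therefore occur. Item (iii) does not decide between them for the ratio $r\approx0.58$ of the bootstrap.

Theorem~\ref{thm:main} also applies to the parking process of~\cite{acch}. Each interior node of a complete binary tree has one parking spot and receives an independent Poisson number of cars with mean $\nu$. Cars drive towards the root and take the first free spot.

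\begin{corollary}[Parking]\label{cor:parking}
For $\nu=3-2\sqrt2+\eps$, the number of cars that do not park, divided by the number of spots, converges in $L^1$ as the depth grows to a constant which is $\exp(-\Theta(\eps^{-3/4}))$.
\end{corollary}

The value $3-2\sqrt2$ is due to~\cite{acch}. The three results are proved in Section~\ref{sec:proof-results}.

\section{Conclusion}

On balanced trees in Gaussian noise, pruning and homogeneous subtree aggregation prevent overfitting up to a sharp threshold. Beyond it they are inconsistent, but the risk grows so slowly at first that the threshold should be hard to see in simulations. Natural next steps are the limit of $\eps^{3/4}\log F$, the case of greedy splits, and the original prior when $\eta_c>1$, for which the extra weight on the last level might trigger an earlier transition.

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof-main}

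In this section, $n$ counts generations, and $X'$ denotes an independent copy of a random variable $X$. Thus $X_{n+1}$ has the law of $\varphi(g+X_n+X_n')$. Positive constants $c,C$ may change from line to line and never depend on $\eps$. We put $\theta_\varphi=\infty$ in the hard case and $\theta_\varphi=1$ in the soft case.

\subsection{The critical fixed point}

\begin{lemma}\label{lem:basic}
The limit $F=F(g)$ exists, $|\E X_n-2^nF|\leq\E|g|+\log2$, and $2^{-n}X_n\to F$ in $L^1$. This remains true if the leaves have any constant value $X_0\geq0$. Moreover, $F$ is non-decreasing in $g$, $F(g)\geq\E g$ and $|F(g)-F(\bar g)|\leq\E|g-\bar g|$.
\end{lemma}

\begin{proof}
For $x\geq0$, we have $|\varphi(g+x)-x|\leq|g|+\log2$. Taking expectations and summing a geometric series gives the first two claims. The same bound shows that $X_n$ differs from the sum of the $2^{n-j}$ independent values at height $j$ by at most $2^{n-j}(\E|g|+\log 2)$ in $L^1$. The law of large numbers followed by $j\to\infty$ gives the convergence. The last claims hold because $\varphi$ is non-decreasing, $\varphi(x)\geq x$ and $\varphi$ is $1$-Lipschitz.
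\end{proof}

Hence $t_c$ exists. Since $\zeta_t$ is non-negative with all exponential moments, $g+\zeta_{t_c}$ satisfies (A1) and (A2).

Let $h_\theta(x)=e^{\theta\varphi(x)}-e^{\theta x}\geq0$. For $0<\theta\leq\theta_\varphi$, this function is non-increasing and at most $1$, and $h_1\equiv1$ in the soft case. With $u_n(\theta)=m(\theta)\E e^{\theta X_n}$ and $\beta_n(\theta)=\E h_\theta(g+X_n+X_n')$, we have
\begin{equation}\label{eq:quad}
u_{n+1}=u_n^2+m\beta_n .
\end{equation}
By induction and Lemma~\ref{lem:basic},
\begin{equation}\label{eq:crit}
4m(\theta)\leq1\text{ and }0<\theta\leq\theta_\varphi\quad\Longrightarrow\quad\sup_nu_n(\theta)\leq\tfrac12\text{ and }F(g)=0 .
\end{equation}
The laws of the $X_n$ increase stochastically. If $F(g)=0$, their means are bounded, so they converge to the law of an integrable fixed point $X_*$ of the recursion. Define
\[
G(\theta)=\E e^{\theta X_*},\quad u=mG,\quad\beta(\theta)=\E h_\theta(g+X_*+X_*'),\quad\theta_*=\sup\{\theta:u(\theta)<\infty\}.
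\]

\begin{lemma}\label{lem:fixed}
Assume \textup{(A1)} and $F(g)=0$. Then $0<\theta_*<\theta_{\max}$ and $u(\theta_*)=1/2$. Either $u<1/2$ immediately to the left of $\theta_*$, or
\begin{equation}\label{eq:cubic}
u(\theta_*-s)=\tfrac12+s^{3/2}A(s)\qquad\text{for small complex $s$ with }\operatorname{Re}s\geq0,
\end{equation}
where $A$ is analytic near $0$ and $A(0)>0$.
\end{lemma}

\begin{proof}
Choose $a>0$ with $\P(g\geq-a)\geq3/4$. For $y\geq0$,
\[
\E(X_*-y)_+\geq\tfrac34\,\E(X_*+X_*'-y-a)_+\geq\tfrac32\,\E(X_*-y-a)_+ .
\]
So $X_*$ has an exponential moment and $\theta_*>0$. Whenever $u(\theta)$ is finite, $u=u^2+m\beta$, hence $m\leq u\leq1$. By (A1) and monotone convergence, $\theta_*<\theta_{\max}$ and $u(\theta_*)\leq1$. We can write
\[
(u-\tfrac12)^2=\Psi:=\tfrac14-m\beta .
\]
The function $\Psi$ is analytic near $\theta_*$. Indeed, locally uniformly in $\operatorname{Re}\theta>0$, the function $h_\theta(x)$ is bounded for $x\leq0$ and is $O(e^{(\operatorname{Re}\theta-1)x})$ for $x>0$.

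On the other hand, the Laplace transform of a positive measure is singular at its abscissa of convergence (Landau's theorem), so $u$ is singular at $\theta_*$. Therefore $\Psi$ has a zero of odd order $j$ at $\theta_*$, and $u(\theta_*-s)=\frac12+s^{j/2}A(s)$ with $A$ analytic and $A(0)\neq0$. This identity extends to $\operatorname{Re}s=0$ by continuity. Finally, $u''\geq\E(g+X_*)_+^2>0$ on $(0,\theta_*)$. This excludes $j\geq5$, and forces $A(0)<0$ if $j=1$ and $A(0)>0$ if $j=3$.
\end{proof}

We call $g$ \emph{marginal} if $F(g)=0$ and $u\geq1/2$ on $(0,\min(\theta_*,\theta_\varphi)]$.

\begin{lemma}\label{lem:marginal}
The gain $g+\zeta_{t_c}$ is marginal. A marginal gain satisfying \textup{(A1)} is in one of three cases:
\begin{enumerate}
\item[\textup{(a)}] $\theta_*<\theta_\varphi$ and \eqref{eq:cubic} holds;
\item[\textup{(b)}] $\varphi$ is soft, $\theta_*=1$ and \eqref{eq:cubic} holds;
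\item[\textup{(c)}] $\varphi$ is soft, $\theta_*>1$, $u(1)=1/2$ and $u'(1)<0$.
\end{enumerate}
For soft $\varphi$, we have $4m(1)>1$ in case \textup{(a)} and $4m(1)=1$ otherwise.
\end{lemma}

\begin{proof}
Write $g$ for $g+\zeta_{t_c}$, and suppose that $u(\theta)<1/2$ for some $\theta\leq\min(\theta_*,\theta_\varphi)$. Then $m\beta=u-u^2<1/4$ at $\theta$. Run the recursion with gain $g+\zeta_\eps$ from $X_0=X_*$. Its iterates dominate $X_*$, so $\beta_n(\theta)\leq\beta(\theta)$. For small $\eps$, \eqref{eq:quad} gives $u_0\leq1/2$ and $u_{n+1}\leq u_n^2+1/4$, hence $u_n\leq1/2$ for all $n$. Thus $F(g+\zeta_\eps)=0$, contrary to the definition of $t_c$.

For a marginal gain with $\theta_*\leq\theta_\varphi$, Lemma~\ref{lem:fixed} gives \eqref{eq:cubic}. Let $\varphi$ be soft. If $\theta_*\geq1$, then $m(1)=u(1)-u(1)^2\leq1/4$. Conversely, if $m(1)\leq1/4$, then \eqref{eq:crit} gives $u(1)\leq1/2$, so $\theta_*\geq1$, and marginality gives $u(1)=1/2$ and $m(1)=1/4$. If $\theta_*>1$, then $u'(1)<0$ because $u$ is strictly convex and $u(1)=u(\theta_*)$.
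\end{proof}

Since $\zeta$ has independent and stationary increments, Theorem~\ref{thm:main} reduces to the following statement.

\begin{proposition}\label{prop}
Let $g$ be marginal and satisfy \textup{(A1)} and \textup{(A2)}. Then $F(g+\zeta_\eps)=\exp(-\Theta(\eps^{-\alpha}))$, with $\alpha=3/4$ in case \textup{(a)} and $\alpha=1/2$ in cases \textup{(b)} and \textup{(c)}.
\end{proposition}

\subsection{Upper bound in Proposition~\ref{prop}}
\label{sec:upper}

By Lemma~\ref{lem:basic}, it suffices to show that $\E X_n$ stays bounded for $n\leq c\eps^{-\alpha}$ when the gain is $g+\zeta_\eps$.

\paragraph{Cases (b) and (c).}
At $\theta=1$, we have $u_0\leq\frac12+C\eps$ and $u_{n+1}\leq u_n^2+\frac14+C\eps$. By induction, $u_n\leq\frac12+2C\eps(n+1)$ as long as $2C\eps n\leq\sqrt{C\eps}$. This is the required bound.

\paragraph{Case (a).}
By monotonicity, we may start from $X_0=X_*$. Then $\Delta_n(x)=\P(X_n>x)-\P(X_*>x)$ is non-negative, vanishes for $x<0$ and is non-decreasing in $n$. Define
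\[
w_n(\theta)=\int e^{\theta x}\Delta_n(x)\dd x=\frac{\E e^{\theta X_n}-G(\theta)}{\theta},\qquad k_\theta(x)=e^{\theta x}-e^{\theta\varphi(x)}\varphi'(x)\geq0 .
\]
Since $h_\theta'=-\theta k_\theta$, subtracting the fixed point equation from the recursion gives
\begin{equation}\label{eq:w}
w_{n+1}=2u\,w_n+\theta m\,w_n^2+q_n-b_n ,
\end{equation}
where $m$ and $u$ refer to the unperturbed gain and
\begin{align*}
q_n(\theta)&=\theta^{-1}m(\theta)\,(\E e^{\theta\zeta_\eps}-1)\,(G(\theta)+\theta w_n(\theta))^2,\\
b_n(\theta)&=\int_0^\infty\big[\P(\zeta_\eps+X_n+X_n'>z)-\P(X_*+X_*'>z)\big]\,\E k_\theta(z+g)\dd z .
\end{align*}
We compare \eqref{eq:w} at $\theta_*$ and at $\theta_s=\theta_*-s$, for small $s>0$. The point is that $q_n$ and $b_n$ nearly cancel in the difference.

In the hard case $k_\theta(x)=e^{\theta x}\mathbf 1_{x<0}$, and in the soft case $k_\theta(x)=e^{\theta x}(1-\varphi'(x)^{1-\theta})$. Using $p\log(1/p)\leq1-p$ and $\theta_*<\theta_\varphi$, we get $-\partial_\theta\log k_\theta(x)\leq x_-+C$ for $\theta\leq\theta_*$, wherever $k_\theta(x)>0$. Hence $k_{\theta_s}-k_{\theta_*}\leq s(x_-+C)k_{\theta_s}$. Moreover $x_-k_{\theta_s}(x)\leq C\mathbf 1_{x<0}$ and $k_{\theta_s}\geq c$ on $[-a_0,0)$. So (A2) gives $\E[(z+g)_-k_{\theta_s}(z+g)]\leq C\,\E k_{\theta_s}(z+g)$ for $z\geq0$, and therefore
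\begin{equation}\label{eq:harnack}
b_n(\theta_s)-b_n(\theta_*)\leq Cs\,b_n(\theta_s).
\end{equation}

Put $M_n=w_n(\theta_*)$, $d_n=M_n-w_n(\theta_s)$ and $\rho=2u(\theta_s)-1$. By \eqref{eq:cubic}, $\rho$ is of order $s^{3/2}$. The sequences $w_n(\theta_s)$ and $d_n$ start from $0$ and are non-decreasing, as integrals of $\Delta_n$ against non-negative functions.

Suppose that $M_n\leq\delta\rho$, where $\delta\leq1$. Since $|G(\theta_*)-G(\theta_s)|\leq Cs$, we have $q_n\leq C\eps$ at both points and $|q_n(\theta_*)-q_n(\theta_s)|\leq C\eps s$. Since $w_{n+1}(\theta_s)\geq w_n(\theta_s)$, Equation~\eqref{eq:w} gives $b_n(\theta_s)\leq C(\rho M_n+\eps)$. Taking the difference in \eqref{eq:w} and using \eqref{eq:harnack}, we obtain
\[
d_{n+1}-d_n\leq-\rho(M_n-d_n)+CM_n^2+C\eps s+Cs\rho M_n .
\]
Fix $\delta$ small enough. For small $s$, this yields
\begin{equation}\label{eq:d}
0\leq d_{n+1}-d_n\leq\rho d_n-\tfrac12\rho M_n+C_1\eps s .
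\end{equation}

Take $s=K\sqrt\eps$, and suppose that $M_j\leq\delta\rho$ for all $j\leq n$, where $n\leq1/\rho$. Iterating \eqref{eq:d} gives $d_n\leq2C_1\eps s/\rho$. Using \eqref{eq:d} once more gives $M_n\leq6C_1\eps s/\rho\leq CK^{-2}\rho$, which is at most $\delta\rho/2$ for a large constant $K$. Then \eqref{eq:w} gives $M_{n+1}\leq M_n+CM_n^2+C\eps\leq\delta\rho$ for small $\eps$. By induction, $M_n\leq\delta\rho$ for all $n\leq1/\rho$. So $\E X_n$ is bounded up to this time, which is of order $\eps^{-3/4}$.

\subsection{Lower bound in Proposition~\ref{prop}}

Let $X_n^\eps$ and $X_n^0$ be the iterates started from $0$, with gains $g+\zeta_\eps$ and $g$. We now put $\Delta_n(x)=\P(X_n^\eps>x)-\P(X_n^0>x)\geq0$. For a convex, non-decreasing and Lipschitz function $f$ on $[0,\infty)$, let
\[
\langle f\rangle_n=\E f(X_n^\eps)-\E f(X_n^0)=\int f'\Delta_n .
\]
Here $f'$ is the right derivative, and $f''$ will be its almost everywhere derivative.

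\paragraph{Linearization.}
Fix a large integer $N$, and define
\begin{align*}
\cL f(x)&=2\,\E f(\varphi(x+g+X_N^0)),\\
Q_n(f)&=\iint\E\big[f''(\varphi(x+z+g))\,\varphi'(x+z+g)^2\big]\Delta_n(x)\Delta_n(z)\dd x\dd z .
\end{align*}
The operator $\cL$ preserves our class of functions. Let $\Phi(x)=\E f(\varphi(x+g))$, and let $U\leq V$ and $U'\leq V'$ be independent monotone couplings of $X_n^0$ and $X_n^\eps$. Then
\begin{align*}
\langle f\rangle_{n+1}={}&\E[\Phi(\zeta_\eps+V+V')-\Phi(V+V')]+2\,\E[\Phi(V+U')-\Phi(U+U')]\\
&+\E[\Phi(V+V')-\Phi(V+U')-\Phi(U+V')+\Phi(U+U')].
\end{align*}
Let $n\geq N$, so that $U$ dominates $X_N^0$ stochastically. By convexity of $\Phi$, the three terms are at least $\frac\eps2\E(\cL f)'(X_N^0)$, $\langle\cL f\rangle_n$ and $Q_n(f)$. Assumption (A1) implies $\P(g>0)>0$, so $X_*$ is unbounded and $\P(X_N^0\geq2)\geq c$ for large $N$. Iterating, we get for $n-K\geq N$
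\begin{equation}\label{eq:duhamel}
\langle f\rangle_n\geq\langle\cL^Kf\rangle_{n-K}+c\eps\sum_{k=1}^K(\cL^kf)'(2)+\sum_{k=0}^{K-1}Q_{n-1-k}(\cL^kf),
\end{equation}
and all the terms are non-negative.

\paragraph{The tilted walk.}
Let $\theta=\min(\theta_*,\theta_\varphi)$, so that $u(\theta)=1/2$. Couple $X_N^0\leq X_*$, independently of $g$, and tilt their joint law with $g$ by the density $2e^{\theta(g+X_*)}$. Under the tilted law $\tP$, let $(S_k,R_k)$ be the sum of $k$ independent copies of the pair formed by $\xi=g+X_*$ and $X_*-X_N^0$.

The process $R_k$ accounts for the use of $X_N^0$ in place of $X_*$, and it is small. Indeed, $\beta_n(\theta)\geq\beta(\theta)$ for the unperturbed recursion, so $u_{n+1}\geq u_n^2+1/4$, which gives $1/2-u_N(\theta)\leq1/(N+2)$. Since $\tE[1-e^{-\theta R_1}]=1-2u_N(\theta)$, we get
\begin{equation}\label{eq:deficit}
\tE\min(1,R_1)\leq C/N .
\end{equation}

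For $x\geq0$, put $Y_0=x$ and $Y_j=\varphi(Y_{j-1}+(S_j-R_j)-(S_{j-1}-R_{j-1}))$, and let $J_k=\partial Y_k/\partial x$. Then $\cL^kf(x)=\tE[e^{-\theta S_k}f(Y_k)]$. In the hard case, $J_k\in\{0,1\}$. In the soft case,
\begin{equation}\label{eq:soft}
J_k=\Big(1+\sum_{j=1}^ke^{-x-S_j+R_j}\Big)^{-1}=e^{x+S_k-R_k-Y_k},\qquad\frac{\partial J_k}{\partial x}=J_k(1-J_k).
\end{equation}
In both cases, $(\cL^kf)'$ and, almost everywhere, $(\cL^kf)''$ are therefore bounded from below by
\[
H_kf(x):=\tE\big[e^{-\theta S_k}\min(f',f'')(Y_k)\,J_k\big].
\]
We will also use the following implication, valid in both cases:
\begin{equation}\label{eq:good}
\begin{gathered}
R_k\leq2,\quad\min_{j\leq k}(x+S_j-R_j)>0,\quad\sum_{j\leq k}e^{-x-S_j}=O(1)\\
\Longrightarrow\quad J_k\geq c\ \text{ and }\ Y_k=x+S_k+O(1).
\end{gathered}
\end{equation}
For a height $L$, let $t_L=\lceil L^{3/2}\rceil$, $\tau_-=\min\{j:S_j<0\}$ and $\tau_+=\min\{j:S_j>L\}$.

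\begin{lemma}\label{lem:walk}
Consider cases \textup{(a)} and \textup{(b)}.
\begin{enumerate}
\item[\textup{(i)}] For each $B\geq1$ there is $c>0$ such that, if $L$ and $N/t_L$ are large enough, then for all $t_L\leq k\leq Bt_L$ and $|y|\leq BL$,
\[
\tP\Big(\max_{j\leq k}|S_j-jy/k|\leq L/10,\ R_k\leq1\Big)\geq c .
\]
\item[\textup{(ii)}] There are an integer $B$ and $c>0$ such that, if $L$ and $N/t_L$ are large enough,
\[
\tP\Big(\tau_+<\tau_-,\ \tau_+\leq Bt_L,\ S_{\tau_+}\leq BL,\ \sum_{j<\tau_+}e^{-S_j}\leq B,\ R_{\tau_+}\leq1\Big)\geq\frac cL .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:cubic}, $\tE e^{-s\xi}=1+2s^{3/2}A(s)$, including for imaginary $s$. So $\tE\xi=0$, and $S_k/k^{2/3}$ converges to a spectrally positive $3/2$-stable law. Two classical consequences are that $\tP(\xi>x)\sim cx^{-3/2}$~\cite[Ch.~XVII]{feller} and that the rescaled walk converges to the stable process $Z$ in the Skorokhod topology~\cite{skorokhod}. Also, $\tP(\xi<-x)\leq2e^{-\theta x}$ by definition of the tilt.

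(i) A real L\'evy process with unbounded variation stays in any neighborhood of $0$ during any bounded time interval with positive probability~\cite{simon}. Apply this to $Z_t-vt$. Along any sequence with $L\to\infty$ on which $k/t_L$ and $y/L$ converge, the probability of the first condition then has a positive lower limit. By compactness, it is bounded from below uniformly. Finally, $\tP(R_k>1)\leq Ck/N$ by \eqref{eq:deficit}.

(ii) By duality~\cite[Ch.~XII]{feller}, $\mathcal U(\mathrm dy)=\sum_{j\geq0}\tP(S_j\in\mathrm dy,\tau_->j)$ is the renewal measure of the weak ascending ladder heights. Hence $\mathcal U([0,y])\leq C(1+y)$, and $\tE|S_{\tau_-}|=\int\tE(y+\xi)_-\,\mathcal U(\mathrm dy)<\infty$.

Let $\tau_y$ be the first time that $y+S_j<0$. Wald's identity for the descending ladder heights gives $\tE|S_{\tau_y}|\leq C(1+y)$. This bounds the mean of the submartingale $(y+S_{j\wedge\tau_y})_+$. By Doob's inequality, the walk started from $y\geq0$ exceeds $L$ before becoming negative with probability at most $C(1+y)/L$.

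Let $\tau=\min(\tau_-,\tau_+)$, which has a finite mean. Since $\tE S_\tau=0$,
\[
\tE\xi_-\leq\tE[S_{\tau_+};\tau_+<\tau_-]\leq\tE|S_{\tau_-}| .
\]
The middle term is at least $L\,\tP(\xi>L)\,\tE\tau$, so $\tE\tau\leq C\sqrt L$. For $B_0\geq2$, the contribution of $\{S_{\tau_+}>B_0L\}$ to this term is at most $\tE\tau\cdot\tE[2\xi;\xi>(B_0-1)L]\leq C/\sqrt{B_0}$. Fixing $B_0$ large, we get $\tP(\tau_+<\tau_-,S_{\tau_+}\leq B_0L)\geq c/L$. It remains to remove three events, for which Markov's inequality gives
\begin{gather*}
\tP(\tau>Bt_L)\leq\frac C{BL},\qquad\tP(R_\tau>1)\leq\frac{C\,\tE\tau}N\leq\frac{Ct_L}{NL},\\
\tP\Big(\tau_+<\tau_-,\sum_{j<\tau_+}e^{-S_j}>B\Big)\leq\frac1B\int e^{-y}\,\frac{C(1+y)}L\,\mathcal U(\mathrm dy)\leq\frac C{BL}.
\end{gather*}
Taking $B\geq B_0$ and $N/t_L$ large concludes the proof of Lemma~\ref{lem:walk}.
\end{proof}

Let $f_L$ be given by $f_L(0)=f_L'(0)=0$ and $f_L''(x)=e^{\theta x}\mathbf 1_{[L,3L]}(x)$. For $L\geq1$,
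\begin{equation}\label{eq:fL}
\min(f_L',f_L'')(x)\geq ce^{\theta x}\ \text{ on }[2L,3L],\qquad f_L'(x)\leq\theta^{-1}e^{\theta\min(x,3L)}\mathbf 1_{x\geq L}.
\end{equation}

\begin{lemma}\label{lem:linear}
In cases \textup{(a)} and \textup{(b)}, if $L$ and $N/t_L$ are large enough, then:
\begin{enumerate}
\item[\textup{(i)}] $H_kf_L(x)\geq ce^{\theta x}$ for $x\in[L,40L]$ and $t_L\leq k\leq2t_L$;
\item[\textup{(ii)}] $(\cL^{t_L}\id)'(8L)\geq ce^{4\theta L}$, where $\id(x)=x$;
\item[\textup{(iii)}] for $(B+1)t_L\leq k\leq(B+2)t_L$, with $B$ as in Lemma~\ref{lem:walk}\textup{(ii)}, we have $H_kf_L(2)\geq c/L$ in case \textup{(a)} and $H_kf_L(2)\geq c$ in case \textup{(b)}.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), restrict to the event of Lemma~\ref{lem:walk}(i) with $y=5L/2-x$. There $x+S_j\geq9L/10$ for all $j\leq k$, so \eqref{eq:good} applies and $Y_k\in[2L,3L]$. We conclude with \eqref{eq:fL}.

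For (ii), use $(\cL^k\id)'(x)=\tE[e^{-\theta S_k}J_k]$ and the same event with $y=-5L$.

For (iii) in case (a), take the event of Lemma~\ref{lem:walk}(ii), followed by that of Lemma~\ref{lem:walk}(i) with $y=5L/2-S_{\tau_+}$ during the remaining $k-\tau_+$ steps. By the strong Markov property, this has probability at least $c/L$. On this event, \eqref{eq:good} applies with $x=2$ and $Y_k\in[2L,3L]$.

In case (b), $\theta=1$, so \eqref{eq:soft} and \eqref{eq:fL} give $H_kf_L(2)\geq c\,\tP(Y_k\in[2L,3L],R_k\leq1)$. On the event of Lemma~\ref{lem:walk}(i) with $y=5L/2$, Equation~\eqref{eq:soft} gives $|Y_k-S_k|\leq L/10+O(\log L)$, hence $Y_k\in[2L,3L]$.
\end{proof}

\paragraph{Cases (a) and (b).}
We show that an excess of mass at a large height propagates to smaller and smaller heights. Let
\[
\Lambda_n(L)=L^{3/2}\int_L^{8L}e^{\theta x}\Delta_n(x)\dd x .
\]
Let $L_1=K\eps^{-1/2}$ in case (a) and $L_1=K\eps^{-1/3}$ in case (b), for a constant $K$ chosen below. In both cases, $t_{L_1}$ is of order $\eps^{-\alpha}$. Fix a constant $L_0$ and take for $N$ a constant multiple of $t_{L_1}$, so that Lemma~\ref{lem:linear} holds for all $L\in[L_0,L_1]$. Let $n_1=N+C_2t_{L_1}$ with $C_2$ a large constant, and suppose that
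\begin{equation}\label{eq:absurd}
F(g+\zeta_\eps)\leq2^{-n_1}.
\end{equation}
By Lemma~\ref{lem:basic}, $\langle\id\rangle_n\leq C$ for $n\leq n_1$. From now on, $N\leq n\leq n_1-t_{L_1}$. The first term of \eqref{eq:duhamel}, the convexity of $\cL^{t_L}\id$ and Lemma~\ref{lem:linear}(ii) give $\int_{8L}^\infty\Delta_n\leq Ce^{-4\theta L}$. With \eqref{eq:fL}, this yields
\begin{equation}\label{eq:local}
\Lambda_n(L)\geq\theta L^{3/2}\langle f_L\rangle_n-C .
\end{equation}
By Lemma~\ref{lem:linear}(i), restricting $g$ to a bounded set and $x,z$ to $[2L,16L]$, we have $Q_j(\cL^kf_L)\geq cL^{-3}\Lambda_j(2L)^2$ for $t_L\leq k\leq2t_L$. So the last term of \eqref{eq:duhamel} and \eqref{eq:local} give, for $n\geq N+2t_L$,
\begin{equation}\label{eq:step}
\Lambda_n(L)\geq c\min_{n-2t_L\leq j<n}\Lambda_j(2L)^2-C .
\end{equation}
Choose $\Lambda_*>0$ such that $c\Lambda^2-C\geq2\Lambda$ for all $\Lambda\geq\Lambda_*$, with the constants of \eqref{eq:step}.

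For $n\geq N+(B+2)t_{L_1}$, the middle term of \eqref{eq:duhamel}, Lemma~\ref{lem:linear}(iii) and \eqref{eq:local} show that $\Lambda_n(L_1)$ is at least $c\eps L_1^2-C$ in case (a) and $c\eps L_1^3-C$ in case (b). We fix $K$ so that this exceeds $\Lambda_*$. By \eqref{eq:step} and induction, as long as $2^{-i}L_1\geq L_0$,
\[
\Lambda_n(2^{-i}L_1)\geq2^i\Lambda_*\qquad\text{for }n\geq N+(B+2)t_{L_1}+2\sum_{l=1}^it_{2^{-l}L_1}.
\]
The sum is $O(t_{L_1})$, so we can take $n=n_1-t_{L_1}$ if $C_2$ is large enough. For the last admissible $i$, we have $2^{-i}L_1<2L_0$, and the left-hand side is at most $C\langle\id\rangle_n\leq C$. But $i\to\infty$ as $\eps\to0$. Hence \eqref{eq:absurd} fails for small $\eps$, which is the lower bound.

\paragraph{Case (c).}
Here $\theta=1$ and $\tE\xi=2u'(1)<0$. By \eqref{eq:soft} and time reversal, $e^{Y_k}$ is stochastically smaller than $e^x\sum_{j\geq0}e^{S_j}$, which is finite almost surely. Take $f=\varphi$ on $[0,\infty)$, for which $f'\leq1$ and $\min(f',f'')(y)\geq e^{-y}/4$. By \eqref{eq:soft} and \eqref{eq:deficit},
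\begin{equation}\label{eq:casec}
H_kf(x)\geq\tfrac14\,\tE e^{-R_k-2Y_k}\geq c\qquad\text{for }k\leq cN,
\end{equation}
uniformly for $x$ in any fixed bounded subset of $[0,\infty)$.

The sequence $a_n=\langle\id\rangle_n$ is non-decreasing. Indeed, the root value is a non-decreasing function of the gains and the leaf values, with non-negative second differences, since this property is preserved by sums and by composition with $\varphi$. Adding a generation amounts to raising the leaf values, by more in the perturbed system than in the other one, and this can only increase the difference at the root.

Take $N=\lceil C_3\eps^{-1/2}\rceil$ with $C_3$ large. The middle term of \eqref{eq:duhamel} and \eqref{eq:casec} give $a_{2N}\geq c_0\sqrt\eps$. We claim that if $a_n\geq a\geq c_0\sqrt\eps$ and $n\geq N$, then $a_{n+K+3}\geq2a$ for $K=\lceil C/a\rceil$.

Choose $y_0$, independent of $N$, with $(\cL^3\id)'(y_0)\geq4$. If $\int_{y_0}^\infty\Delta_j\geq a/2$ for some $j\in[n,n+K]$, then $a_{j+3}\geq2a$ by \eqref{eq:duhamel}. Otherwise $\int_0^{y_0}\Delta_j\geq a/2$ for all these $j$, and the last term of \eqref{eq:duhamel} gives $a_{n+K}\geq cKa^2\geq2a$. Here \eqref{eq:casec} applies if $C_3$ is large enough.

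By the claim, $a_n$ exceeds any given constant after $O(\eps^{-1/2})$ generations, and Lemma~\ref{lem:basic} gives the lower bound. This concludes the proofs of Proposition~\ref{prop} and Theorem~\ref{thm:main}. \hfill$\square$

\section{Proofs of the results from Section~\ref{sec:results}}
\label{sec:proof-results}

For $v\in\inn(\tree)$, let $\psi_v\in\R^n$ be a unit vector with zero sum that is supported on the cell of $v$ and constant on each of its children. These Haar vectors are orthonormal, and the range of $\Pi_T$ is spanned by the constants and the $\psi_v$ for $v\in\inn(T)$. Below, $o(n)$ denotes a term bounded, uniformly in $T$, by a random variable with expectation $o(n)$.

\begin{proof}[Proof of Theorem~\ref{thm:pruning}]
Write $F(\lambda)$ for $F(\chi^2-\lambda)$. This gain satisfies (A1) and (A2), and $\min_{\theta>0}m(\theta)=\sqrt\lambda\,e^{-(\lambda-1)/2}$ for $\lambda>1$. The minimum is below $1/4$ at $\lambda=5.49$, so $F(5.49)=0$ by \eqref{eq:crit}. It is above $1/2$ at $\lambda=3.6$, while $F=0$ would imply $m(\theta_*)\leq u(\theta_*)=1/2$. So $3.6<\lambda_c<5.5$, and Theorem~\ref{thm:main} gives
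\begin{equation}\label{eq:Flambda}
F(\lambda_c-\eps)=\exp(-\Theta(\eps^{-3/4})).
\end{equation}
Put $z_v=\langle y,\psi_v\rangle$ and $\xi_v=\langle e,\psi_v\rangle$. The $\xi_v$ are i.i.d.\ $\mathcal N(0,1)$, and $\hat T$ maximizes $\sum_{v\in\inn(T)}(z_v^2-\lambda)$.

(i) Fix $T$. Let $f_v=\langle f,\psi_v\rangle$, $b=n\|\Pi_Tf-f\|_n^2$, $I_+=\inn(\hat T)\setminus\inn(T)$ and $I_-=\inn(T)\setminus\inn(\hat T)$. Comparing $\hat T$ with $\hat T\cup T$ gives $\sum_{I_-}z_v^2\leq\lambda|T|$, hence $\E\sum_{I_-}f_v^2\leq2(\lambda+1)|T|$.

Comparing $\hat T$ with $\hat T\cap T$ gives $\sum_{I_+}(z_v^2-\lambda)\geq0$. Define $\delta>0$ by $\lambda=(1+2\delta)\lambda_c$. Since $z_v^2\leq(1+\delta)\xi_v^2+(1+1/\delta)f_v^2$, we get
\[
\delta\sum_{I_+}\xi_v^2\leq(1+2\delta)\sum_{I_+}(\xi_v^2-\lambda_c)+(1+1/\delta)\,b .
\]
The set $I_+$ consists of the interior nodes of subtrees rooted at the leaves of $T$. Every binary tree embeds in a complete one, so Lemma~\ref{lem:basic} and $F(\lambda_c)=0$ give $\E\sum_{I_+}(\xi_v^2-\lambda_c)\leq C|T|$. We conclude with
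\[
n\,\E\|\Pi_{\hat T}y-f\|_n^2\leq|T|+\E\sum_{I_+}\xi_v^2+\E\sum_{I_-}f_v^2+b .
\]

(ii) Let $\mu_v=\langle f_0,\psi_v\rangle$, which vanishes at depths $D_0$ and beyond. Put $z_v^0=\mu_v$ at depths less than $D_0$ and $z_v^0=\xi_v$ otherwise. Then $\E\sum_v(z_v-z_v^0)^2=o(n)$ and $\E\sum_v(z_v^0)^2=O(n)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:expand}
\sum_{v\in\inn(T)}z_v^2=\Gamma_T-B_T+\sum_v\mu_v^2+o(n),\qquad\Gamma_T=\sum_{v\in\inn(T)}\xi_v^2,\quad B_T=\sum_{v\notin\inn(T)}\mu_v^2 .
\end{equation}
The subtrees that contain all nodes of depth $D_0$ have $B_T=0$. By Lemma~\ref{lem:basic}, the maximum of $\Gamma_T-\lambda|T|$ among them is $2^DF(\lambda)+o(n)$. Therefore, for any fixed $\lambda'$,
\[
\Gamma_{\hat T}-\lambda|\hat T|-B_{\hat T}\geq2^DF(\lambda)-o(n),\qquad\Gamma_{\hat T}-\lambda'|\hat T|\leq2^DF(\lambda')+o(n).
\]
Taking $\lambda'=\lambda$ gives $B_{\hat T}=o(n)$, and thus
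\[
n\|\Pi_{\hat T}y-f\|_n^2=\Gamma_{\hat T}+o(n)=2^DF(\lambda)+\lambda|\hat T|+o(n).
\]
Taking $\lambda'=\lambda-\delta$ gives $\limsup2^{-D}\E|\hat T|\leq F(\lambda-\delta)/\delta$ for all $\delta>0$. For $\lambda<\lambda_c$, taking $\lambda'=\lambda_c$ gives $\liminf2^{-D}\E|\hat T|\geq F(\lambda)/(\lambda_c-\lambda)$. All the claims now follow from \eqref{eq:Flambda}, with $\delta\to0$ if $\lambda\geq\lambda_c$ and $\delta=\eps$ if $\lambda=\lambda_c-\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ww}]
Let $p=k_2/k$. For $y\in\R^n$, put
\[
y_v^\itb=\frac1{1-p}\sum_{i\in I_\itb}y_i\psi_v(x_i),\qquad y_v^\oob=\frac1p\sum_{i\in I_\oob}y_i\psi_v(x_i).
\]
In the balanced setting, the constants and the Haar vectors remain orthogonal on each part of the sample. So, up to terms that do not depend on $T$,
\[
\hat y_T=\sum_{v\in\inn(T)}y_v^\itb\psi_v,\qquad-L_T=p\sum_{v\in\inn(T)}\Big(y_v^\itb y_v^\oob-\tfrac12(y_v^\itb)^2\Big).
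\]
The variables $a_v=\sqrt p\,e_v^\itb\sim\mathcal N(0,r)$ and $b_v=\sqrt p\,e_v^\oob\sim\mathcal N(0,1)$ are all independent. The contribution of the noise to $-L_T$ is $\Gamma_T=\sum_{v\in\inn(T)}\gamma_v$, where $\gamma_v=a_vb_v-a_v^2/2$ satisfies
\[
\E e^{x\gamma}=(1+rx(1-x))^{-1/2}
\]
for $0\leq x<x_r$, with $x_r>1$ the positive root of $1+rx(1-x)$. Let $F(\eta,h)$ be the soft free energy of the gain $\eta\gamma-\log4+h$. It is non-negative and convex in $(\eta,h)$, as a limit of log-partition functions.

For $\eta>0$, (A1) is clear. The variable $\gamma$ is a difference of positive multiples of two independent $\chi^2$ variables, and $\P(\chi^2>t+s)\leq e^{-s/2}\P(\chi^2>t)$ for $s,t\geq0$. Conditioning on the first variable gives (A2).

\emph{The threshold.} By \eqref{eq:crit}, $F(\eta,0)=0$ for $\eta\leq1$, and $F(\eta,h)=0$ for some $h>0$ if $0<\eta<1$. Also by \eqref{eq:crit}, each $\eta>0$ has some $h$ with $F(\eta,h)=0$. Let $\eta_c=\sup\{\eta:F(\eta,0)=0\}\geq1$. If $F(\eta,0)=0$, Lemma~\ref{lem:fixed} gives
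\[
4^{-x_r/\eta}(1+r/4)^{-1/2}\leq m(\theta_*)\leq\tfrac12 .
\]
This fails for large $\eta$ since $r<12$. So $\eta_c<\infty$, and $F(\eta_c,0)=0$ by continuity.

Pick $h_1>0$ and $h_2<0$ with $F(\frac12,h_1)=F(\eta_c+1,h_2)=0$. Convexity along the lines through these two points gives, for small $\eps$,
\begin{equation}\label{eq:sandwich}
F(\eta_c,c\eps)\leq F(\eta_c+\eps,0)\leq F(\eta_c+\eps,\eps)\leq F(\eta_c,C\eps).
\end{equation}
In particular $F(\eta_c,h)>0$ for all $h>0$, so Theorem~\ref{thm:main} applies to $g=\eta_c\gamma-\log4$ with $t_c=0$. We have $4\E e^g=\E e^{\eta_c\gamma}>1$ exactly when $\eta_c>1$. Hence all four terms of \eqref{eq:sandwich} are $\exp(-\Theta(\eps^{-\alpha}))$, with $\alpha$ as in (ii). For $0<\eta<\eta_c$, convexity gives $F(\eta,h)=0$ for small $h>0$. Thus
\begin{equation}\label{eq:flat}
F(\eta,h)/h\to0\quad\text{as }h\downarrow0,\qquad\text{for all }0<\eta\leq\eta_c .
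\end{equation}

\emph{Proof of} (i) \emph{and} (ii). The argument for \eqref{eq:expand} gives $-L_T=\Gamma_T-\frac p2B_T+o(n)$, up to a term independent of $T$. The exponential weights maximize, among distributions on subtrees, the entropy plus the mean of $\log\pi(T)-\eta L_T$. Restricting to subtrees that contain all nodes of depth $D_0$ shows that this maximum is at least $2^DF(\eta,0)-o(n)$. For any fixed $(\eta',h)$, the entropy plus the mean of $\log\pi(T)+\eta'\Gamma_T+h|T|$ is at most $2^DF(\eta',h)+o(n)$. Subtracting, and writing $\bar\E$ for the average over the weights and the noise, we get
\begin{equation}\label{eq:gibbs}
\bar\E\Big[\tfrac{\eta p}2B_T+(\eta'-\eta)\Gamma_T+h|T|\Big]\leq2^D\big(F(\eta',h)-F(\eta,0)\big)+o(n).
\end{equation}
The choice $(\eta',h)=(\eta,0)$ gives $\bar\E B_T=o(n)$. So $\bar\E\|\hat y_T-f-N_T\|_n^2\to0$, where $N_T=p^{-1/2}\sum_{v\in\inn(T)}a_v\psi_v$.

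For the upper bound, use $\sum_{\inn(T)}a_v^2\leq(|T|\sum_va_v^4)^{1/2}$, then \eqref{eq:gibbs} with $\eta'=\eta$, and Jensen's inequality. The upper limit of the risk of a tree, and hence of the forest, is at most $C\sqrt{F(\eta,h)/h}$ for every $h>0$.

For the lower bound, let $\eta>\eta_c$. We have $\langle e,N_T\rangle=\sum_{\inn(T)}(a_v^2/r+a_vb_v)\geq\Gamma_T$. So \eqref{eq:gibbs} with $(\eta',h)=(\eta_c,0)$ gives
\[
\frac1n\,\E\langle e,\hat f-f\rangle\geq\frac{F(\eta,0)}{k(\eta-\eta_c)}-o(1).
\]
The left-hand side is linear in $\hat f$, so the bound also holds for the forest. By the Cauchy--Schwarz inequality, the lower limit of its risk is at least $F(\eta,0)^2/(k(\eta-\eta_c))^2$. With \eqref{eq:flat} and \eqref{eq:sandwich}, these two bounds prove (i) and (ii).

\emph{Proof of} (iii). Take $g=\gamma-\log4$, so that $m(1)=1/4$, $u(1)=1/2$ and $G(1)=2$. If $r\leq7/32$, then $m(2)=\frac1{16}(1-2r)^{-1/2}\leq\frac1{12}$. Since $\E e^{X_j}\leq2$, we have $\E e^{2X_{j+1}}\leq3+\frac1{12}(\E e^{2X_j})^2$, and so $\E e^{2X_j}\leq6$ for all $j$. Thus $\theta_*\geq2$. As $u$ is convex and $u(1)=u(\theta_*)=1/2$, the gain is marginal, and Proposition~\ref{prop} gives $F(1,h)>0$ for all $h>0$. This is incompatible with $\eta_c>1$.

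Conversely, if $\eta_c=1$, then $g$ is marginal by Lemma~\ref{lem:marginal}, so the left derivative of $\log u$ at $1$ is non-positive. But $(\log m)'(1)=r/2-\log4$, and the left derivative of the convex function $\log G$ at $1$ is at least $\log G(1)=\log2$. Hence $r\leq2\log2$.

\emph{Proof of} (iv). The original prior corresponds to the leaf value $X_0=\log2$. Its free energy $\bar F$ satisfies $\bar F\geq F$, and \eqref{eq:gibbs} holds with $\bar F$ in place of $F$. Now $u_0(1)=2m(1)$, so \eqref{eq:quad} gives $\bar F(1,0)=0$. For $0<\eta\leq1+\eps$, the argument for cases (b) and (c) in Section~\ref{sec:upper} gives $\bar F(\eta,\eps)\leq\exp(-c\eps^{-1/2})$. The two risk bounds above, with $\eta'=1$ in the lower bound, give the claims. This concludes the proof of Theorem~\ref{thm:ww}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:parking}]
The number of cars that leave a node follows the hard recursion with $g=\mathrm{Poisson}(\nu)-1$. For small $\nu>0$, (A1) and (A2) hold, and $F=0$ by \eqref{eq:crit} with $\theta=2$. So Theorem~\ref{thm:main} and Lemma~\ref{lem:basic} apply, and it remains to locate the threshold.

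With $y=e^\theta$, the product $m\beta$ is a positive multiple of $e^{\nu y}(y-1)/y^2$. At the threshold, \eqref{eq:cubic} says that $1/4-m\beta$ has a triple zero, so the first two derivatives of $\nu y+\log(y-1)-2\log y$ vanish there. This gives $y=2+\sqrt2$ and $\nu=3-2\sqrt2$, in agreement with~\cite{acch}.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{ab} D. Aldous and A. Bandyopadhyay. A survey of max-type recursive distributional equations. \emph{Ann. Appl. Probab.}, 2005.
\bibitem{acch} D. Aldous, A. Contat, N. Curien and O. H\'enard. Parking on the infinite binary tree. \emph{Probab. Theory Related Fields}, 2023.
\bibitem{arlot} S. Arlot. Minimal penalties and the slope heuristics: a survey. \emph{J. SFdS}, 2019.
\bibitem{bm} L. Birg\'e and P. Massart. Minimal penalties for Gaussian model selection. \emph{Probab. Theory Related Fields}, 2007.
\bibitem{cart} L. Breiman, J. Friedman, R. Olshen and C. Stone. \emph{Classification and Regression Trees}. Wadsworth, 1984.
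\bibitem{brown} W. G. Brown. On the existence of square roots in certain rings of power series. \emph{Math. Ann.}, 1965.
\bibitem{chen} L. Chen. Enumeration of fully parked trees. Preprint, 2021.
\bibitem{cddhls} X. Chen, V. Dagard, B. Derrida, Y. Hu, M. Lifshits and Z. Shi. The Derrida--Retaux conjecture on recursive models. \emph{Ann. Probab.}, 2021.
\bibitem{cc} A. Contat and N. Curien. Universality for catalytic equations and fully parked trees. Preprint, 2025.
\bibitem{dhv} B. Derrida, V. Hakim and J. Vannimenus. Effect of disorder on two-dimensional wetting. \emph{J. Stat. Phys.}, 1992.
\bibitem{dr} B. Derrida and M. Retaux. The depinning transition in presence of disorder: a toy model. \emph{J. Stat. Phys.}, 2014.
\bibitem{donoho} D. Donoho. CART and best-ortho-basis: a connection. \emph{Ann. Statist.}, 1997.
\bibitem{elomaa} T. Elomaa and M. K\"a\"ari\"ainen. An analysis of reduced error pruning. \emph{J. Artif. Intell. Res.}, 2001.
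\bibitem{feller} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, vol.~II, 2nd ed. Wiley, 1971.
\bibitem{ww} S. Ga\"iffas, I. Merad and Y. Yu. WildWood: a new Random Forest algorithm. arXiv:2109.08010, 2021.
\bibitem{gey} S. Gey and E. N\'ed\'elec. Model selection for CART regression trees. \emph{IEEE Trans. Inform. Theory}, 2005.
\bibitem{hrw} M. M. H{\o}gsgaard, P. Rebeschini and T. Wegel. Aggregation with exponential weights is optimal in expectation. arXiv:2607.02247, 2026.
\bibitem{lacoin} H. Lacoin. Hierarchical pinning model with site disorder: disorder is marginally relevant. \emph{Probab. Theory Related Fields}, 2010.
\bibitem{lecue} G. Lecu\'e and S. Mendelson. On the optimality of the aggregate with exponential weights for low temperatures. \emph{Bernoulli}, 2013.
\bibitem{simon} T. Simon. Sur les petites d\'eviations d'un processus de L\'evy. \emph{Potential Anal.}, 2001.
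\bibitem{skorokhod} A. V. Skorokhod. Limit theorems for stochastic processes with independent increments. \emph{Theory Probab. Appl.}, 1957.
\bibitem{ctw} F. Willems, Y. Shtarkov and T. Tjalkens. The context-tree weighting method: basic properties. \emph{IEEE Trans. Inform. Theory}, 1995.
\bibitem{zhu} X. Zhu, M. I. Ohannessian and N. Srebro. Overfitting and generalizing with (PAC) Bayesian prediction in noisy binary classification. arXiv:2603.22644, 2026.
\end{thebibliography}

\end{document}
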